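# SHARP CONDITIONS FOR CONVERGENCE OF THE MM ALGORITHM FOR PLANAR GENERALIZED FERMAT–TORRICELLI PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under disjointness and noncollinearity assumptions, Nam, An, Rector, and Sun proved that their majorization-minimization (MM) algorithm for the generalized Fermat–Torricelli problem converges when the target sets are strictly convex. We keep their other assumptions and study general convex targets in a plane with a smooth, strictly convex norm. The iterates always converge for at most four targets, and the number four is sharp. If the unit circle has a power order of contact with every tangent, we give a necessary and sufficient condition for convergence on all problems with $m$ targets. For the planar $\ell_p$-norm, $1<p<\infty$, convergence holds for all $m$ exactly when $p\le 3$. For $p>3$ it can fail for every even $m\ge6$. For odd $m$ the answer is governed by the Fermat equation $a^q+b^q=c^q$ with $q=p/(p-1)$, and failure is impossible if $p$ is rational.

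**Key words.** MM principle, generalized Fermat–Torricelli problem, normed plane, convergence of iterates, order of contact

**AMS subject classifications.** 90B85, 90C25, 52A21, 65K05

## 1. Introduction.

The Fermat–Torricelli problem asks for a location whose total distance to finitely many sites is least. When the sites are regions, distance is measured to the nearest point of each region; see [6, 10, 13]. Given a compact convex *dynamic* $F\subset\mathbb R^2$ with $0\in\operatorname{int}F$, put

$$\sigma_F(x):=\max\{\langle u,x\rangle\mid u\in F\},\qquad d_F(x;C):=\inf\{\sigma_F(x-y)\mid y\in C\}.$$

For *target sets* $\Omega_1,\dots,\Omega_m$ and a *constraint set* $\Omega$, the problem is

$$\text{minimize } T(x):=\sum_{i=1}^m d_F(x;\Omega_i)\ \text{ subject to } x\in\Omega. \tag{1}$$

Nam, An, Rector, and Sun [12] solve (1) by projecting the current point onto every target and then solving the Fermat–Torricelli problem for the projections. With $\pi_F$ denoting the nearest-point map, their *MM algorithm* starts from $x_0\in\Omega$ and sets

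$$x_{k+1}=\psi(x_k):=\arg\min\Big\{\sum_{i=1}^m\sigma_F\big(x-\pi_F(x_k;\Omega_i)\big)\ \Big|\ x\in\Omega\Big\}. \tag{2}$$

Their convergence theorem requires $F$ to be normally smooth and round, that is, smooth and strictly convex. It also requires the following conditions, under which we call the problem *admissible*:

- (A1) All the sets are nonempty, closed, and convex, and some target is bounded.
- (A2) No target meets $\Omega$.
- (A3) Each line through two points of $\Omega$ misses some target.

By [12, Theorem 4.9], every cluster point of $\{x_k\}$ is then optimal. If the targets are also strictly convex, the solution is unique and the whole sequence converges. The examples of failure in [12, Examples 4.10–4.12] use the $\ell_\infty$-norm or an iterate lying in a target. They therefore do not decide whether strict convexity of the targets is needed.

Other results known to us do not decide this either. The MM methods of [7, 8] use quadratic majorizations of Euclidean distances. The convergence theory of [3] requires semialgebraic or tame data, and that of [2] concerns Euclidean proximal and projection methods. Bolte and Pauwels [4] constructed a smooth convex function on the plane for which block coordinate descent does not converge. Although (2) is a block coordinate method, its coupling function is prescribed by the norm, and only the sets can be chosen. The $\ell_p$ Weiszfeld iteration can lose its descent property for $p>2$ [5], whereas (2) is always a descent method.

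We study the question for planar norms. For norms of finite order (Definition 2.1), a class that includes the $\ell_p$-norms with $1<p<\infty$, we determine exactly the numbers $m$ for which an admissible problem can have a nonconvergent MM sequence. In particular, convergence holds for all $m$ if and only if any two orders of contact of the unit circle with its tangents differ by at most one. The orders of the $\ell_p$-norm are $2$ and $p$, which gives the threshold $p=3$. The dependence on $m$ is not monotone. For the planar $\ell_4$-norm, the algorithm can fail to converge on admissible problems with six or eight targets, but not with seven.

The mechanism is as follows. Suppose the iterates approach a segment of solutions by steps of size $\varepsilon$. Targets in line with the segment can push the iterate along it with a force of order $\varepsilon^{\kappa}$. The other targets resist a displacement $\delta$ with a force of order $\delta^{\kappa_*-1}$. Here $\kappa$ and $\kappa_*$ are the relevant orders of contact, so $\delta$ can be much larger than $\varepsilon$ when $\kappa_*>\kappa+1$.

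Two ideas come from earlier work. Solution sets are described through dual unit vectors with zero sum in [10, 11, 13]. Prescribing a trajectory and then fitting convex data to it is the approach of the counterexamples in [4, 9].

Section 2 develops the local tools. Section 3 derives necessary conditions for nonconvergence, and section 4 proves that they are sufficient. Section 5 applies the criterion to particular norms.

Throughout, **$F\subset\mathbb R^2$ is normally smooth and round and satisfies $F=-F$.** We write $\sigma=\sigma_F$, $d_i=d_F(\cdot;\Omega_i)$, and $\pi_i=\pi_F(\cdot;\Omega_i)$. The Euclidean norm is $\|\cdot\|$. The notation $A\lesssim B$ means that $A\le CB$ for a constant $C$, and $A\asymp B$ means that $A\lesssim B\lesssim A$.

## 2. Orders of contact and the equations of an MM step.

We first recall some facts from [12, Propositions 3.3, 4.1, and 4.3]. The norm $\sigma$ has a strictly convex unit ball and is continuously differentiable away from $0$. Its gradient $g(x):=\nabla\sigma(x)$ is the unique maximizer of $\langle\cdot,x\rangle$ on $F$. For each $u\in\operatorname{bd}F$ there is a unique vector $w(u)$ with $\sigma(w(u))=1$ and $g(w(u))=u$.

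Projections onto a nonempty closed convex set $C$ are single-valued and continuous. For $x\notin C$ and $y\in C$,

$$y=\pi_F(x;C)\iff \langle g(x-y),y'-y\rangle\le0\ \text{ for all } y'\in C, \tag{3}$$

and in this case $\nabla d_F(x;C)=g(x-y)$.

A *frame* at $u\in\operatorname{bd}F$ is a basis $(e,v)$ with $e=w(u)$, $\langle u,v\rangle=0$, and $\|v\|=1$. Give a vector $u'$ the *dual coordinates* $(\langle u',e\rangle,\langle u',v\rangle)$. Near $u$, the curve $\operatorname{bd}F$ consists of the points $(1-\Phi(\omega),\omega)$, where $\Phi$ is strictly convex and $C^1$ with $\Phi(0)=\Phi'(0)=0$. Let $\omega(\cdot)$ be the inverse of $\Phi'$. Maximizing $\langle\cdot,e+\theta v\rangle$ over $F$ gives, for small $\theta$,

$$\langle g(e+\theta v),e\rangle=1-\Phi(\omega(\theta)),\qquad \langle g(e+\theta v),v\rangle=\omega(\theta). \tag{4}$$

**DEFINITION 2.1.** *The norm has* order $\kappa(u)=\kappa\in(1,\infty)$ *at $u\in\operatorname{bd}F$ if*

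$$\sigma(e+\theta v)-1\asymp|\theta|^{\kappa}\quad\text{as }\theta\to0.$$

*It is* of finite order *if it has an order at every point of $\operatorname{bd}F$. No uniformity in $u$ is required.*

By symmetry, $\kappa(-u)=\kappa(u)$.

**PROPOSITION 2.2.** *The norm has order $\kappa$ at $u$ if and only if any one of the following relations holds near $0$:*

$$|\omega(\theta)|\asymp|\theta|^{\kappa-1},\qquad |\Phi'(\omega)|\asymp|\omega|^{1/(\kappa-1)},\qquad \Phi(\omega)\asymp|\omega|^{\kappa/(\kappa-1)}.$$

*Proof.* A differentiable convex function with $f(0)=f'(0)=0$ satisfies $f(x)\le xf'(x)\le f(2x)$. Hence $f(x)\asymp|x|^\alpha$ if and only if $|f'(x)|\asymp|x|^{\alpha-1}$. Apply this to $\Phi$ and to $\theta\mapsto\sigma(e+\theta v)-1$, whose derivative is $\omega(\theta)$. ∎

Fix $u$ and a frame $(e,v)$ at $u$. Let $(u_j)_{j\in J}$ be a nonempty finite family in $\operatorname{bd}F\setminus\{\pm u\}$, so that no $w_j:=w(u_j)$ is parallel to $e$. Let numbers $R_j$ range over a fixed compact subinterval of $(0,\infty)$. For a small displacement $\delta e+\varepsilon v$, define

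$$E:=\sum_{j\in J}E_j,\qquad E_j:=g(R_jw_j+\delta e+\varepsilon v)-u_j. \tag{5}$$

**LEMMA 2.3.** *We have $\langle E,\delta e+\varepsilon v\rangle\ge0$. Moreover, there are $c,\lambda>0$ such that, whenever $0<|\delta|\le\lambda$ and $|\varepsilon|\le\lambda|\delta|$,*

$$\operatorname{sgn}(\delta)\langle E,e\rangle\ge c\|E\|>0. \tag{6}$$

*If the norm is of finite order, then in the same range*

$$\|E\|\asymp|\delta|^{\kappa_*-1},\qquad\text{where }\kappa_*:=\min_{j\in J}\kappa(u_j). \tag{7}$$

*Proof.* Since $u_j=g(R_jw_j)$, monotonicity of $g$ gives $\langle E_j,\delta e+\varepsilon v\rangle\ge0$ for each $j$.

Take a frame $(w_j,v_j)$ at $u_j$, with associated functions $\Phi^j$ and $\omega^j$. The $v_j$-component of $e$ is nonzero. For small $\lambda$, the argument of $g$ in (5) is therefore a positive multiple of $w_j+\theta v_j$ with $|\theta|\asymp|\delta|$. By (4), $E_j$ has dual coordinates $(-\Phi^j(\omega),\omega)$ in this frame, where $\omega=\omega^j(\theta)\neq0$. Since $\Phi^j(\omega)=o(|\omega|)$, we obtain

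$$\|E_j\|\asymp|\omega^j(\theta)|,\qquad |\langle E_j,e\rangle|\ge c\|E_j\|,$$

with $c$ independent of small $\lambda$. If $\lambda<c$, the monotonicity inequality forces $\langle E_j,e\rangle$ to have the sign of $\delta$. Thus $\operatorname{sgn}(\delta)\langle E,e\rangle\ge c\sum_j\|E_j\|$. This proves (6) and shows that $\|E\|\asymp\sum_j\|E_j\|$. Proposition 2.2 now gives (7). ∎

**LEMMA 2.4.** *Let $I$ be a finite index set disjoint from $J$, with signs $\tau_i=\pm1$ such that*

$$\sum_{i\in I}\tau_iu+\sum_{j\in J}u_j=0. \tag{8}$$

*Suppose that*

$$x'-y_i=\tau_ir_i'(e+\theta_i'v)\quad(i\in I),\qquad x'-y_j=R_jw_j+\delta e+\varepsilon v\quad(j\in J),$$

*where $r_i'>0$ and $\theta_i'$ is small. Put $\omega_i:=\omega(\theta_i')$. Then $x'$ minimizes $\sum_{i\in I\cup J}\sigma(\cdot-y_i)$ on $\mathbb R^2$ if and only if*

$$\langle E,v\rangle=-\sum_{i\in I}\tau_i\omega_i,\qquad \langle E,e\rangle=\sum_{i\in I}\tau_i\Phi(\omega_i). \tag{9}$$

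*Proof.* Since $g$ is odd, (8) shows that the gradient at $x'$ equals $E+\sum_{i\in I}\tau_i[g(e+\theta_i'v)-u]$. Compute its dual coordinates using (4). ∎

## 3. Necessary conditions for nonconvergence.

Suppose in this section that an admissible problem has a nonconvergent MM sequence $\{x_k\}$. Let $S$ be the solution set and $L$ the set of cluster points.

By [12, Lemma 4.8 and Theorem 4.9], $\psi$ is continuous, $T(\psi(x))<T(x)$ unless $\psi(x)=x$, and $L\subset S$. The sequence is bounded by descent and (A1). Points of $S$ are fixed by $\psi$, so **no iterate is optimal**, and $x_{k+1}-x_k\to0$. A bounded sequence with vanishing steps has a connected cluster set [14]. Hence $L$ is compact and connected and has more than one point.

**LEMMA 3.1.** *Each $\nabla d_i$ has a constant value $u_i$ on $S$, and $\sum_iu_i=0$. Put $w_i:=w(u_i)$. For each $i$ there are at most two lines parallel to $w_i$, called the* critical lines *of $i$, with the following properties:*

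(i) *If $z\in S$ lies on no critical line of $i$, then $\pi_i(x)=x-d_i(x)w_i$ for all $x$ near $z$.*

(ii) *The set $L$ is covered by those critical lines that contain a nondegenerate segment of $L$.*

*Proof.* On a segment in $S$, the convex functions $d_i$ have constant sum, so each is affine. The tangent minorant of $d_i$ at the midpoint agrees with $d_i$ at both ends. By differentiability, the gradients at the ends coincide. Thus there is an affine function $A_i\le d_i$ with gradient $u_i$ that equals $d_i$ on $S$.

Suppose that $\sum_iu_i\ne0$. Then $S$ lies in a supporting line of $\Omega$, and $L$ is a nondegenerate segment. Let $z$ be its midpoint. Either $\Omega$ lies in that line, or it contains a triangle with base $L$. In both cases, all boundary points of $\Omega$ near $z$ belong to $L$. If $k$ is large and $x_k$ is close to $z$, the gradient $\sum_i g(x_{k+1}-\pi_i(x_k))$ is close to $\sum_iu_i$ and so is nonzero. Then $x_{k+1}\in\operatorname{bd}\Omega$, so $x_{k+1}\in L$ is optimal, a contradiction.

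The set $\Gamma_i:=\Omega_i\cap\{A_i=0\}$ is a closed interval in a line, possibly unbounded or a singleton. Define the critical lines of $i$ to be the lines parallel to $w_i$ through its endpoints. Put $P_i(x):=x-A_i(x)w_i$. For $z\in S$ we have $\pi_i(z)=P_i(z)\in\Gamma_i$. If $z$ lies on no critical line of $i$, then for $x$ near $z$ we have $P_i(x)\in\Gamma_i$ and

$$\sigma(x-P_i(x))=A_i(x)\le d_i(x).$$

Hence $d_i=A_i$ and $\pi_i=P_i$ near $z$, which proves (i).

If $z\in L$ lay on no critical line, then $T=\sum_iA_i$ would be constant near $z$, and some iterate would be optimal. So the critical lines cover $L$. All but finitely many points $z\in L$ lie on exactly one critical line $\ell$. For such a point, connectedness shows that $L$ meets every sufficiently small circle about $z$, necessarily on one of the two rays of $\ell$ issuing from $z$. An interval of radii is thus covered by two closed sets, and one of them has interior. Hence $\ell$ contains a nondegenerate segment of $L$. Since $L$ has no isolated points, (ii) follows. ∎

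Fix a line $\ell$ as in (ii). Choose $z$ in the relative interior of a segment of $L\cap\ell$ and on no other critical line. Let

$$I:=\{i\mid w_i\text{ is parallel to }\ell\},\qquad J:=\{1,\dots,m\}\setminus I.$$

The set $I$ is nonempty. For $i\in I$, the line $\ell$ meets $\Omega_i$ at $\pi_i(z)$, so $J\neq\emptyset$ by (A3). Write $u_i=\tau_iu$ for $i\in I$, with $\tau_i=\pm1$, and take a frame $(e,v)$ at $u$. Then (8) holds. Set

$$x_k=z+t_ke+s_kv,\qquad \delta_k:=t_{k+1}-t_k,\qquad \varepsilon_k:=s_{k+1}-s_k,$$

and let $Q_\rho:=\{z+te+sv\mid |t|,|s|\le\rho\}$. A *step in $Q_\rho$* is a step with $x_k,x_{k+1}\in Q_\rho$.

For small $\rho$ we have $Q_\rho\cap\ell\subset L$, so iterates in $Q_\rho$ have $s_k\ne0$. These iterates are interior points of $\Omega$. Indeed, if $\Omega$ has a point strictly on one side of $\ell$, it contains a triangle on that side whose base has $z$ in its relative interior.

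Consequently, every step in $Q_\rho$ satisfies (9), with $x'=x_{k+1}$, $y_i=\pi_i(x_k)$, and $R_j=d_j(x_k)$. The numbers $r_i'$ stay near $d_i(z)>0$, and

$$\Theta:=\max_{i\in I}|\theta_i'|$$

tends to $0$ uniformly as $\rho\to0$. Define

$$\zeta_i:=\tau_ir_i'\theta_i',\qquad W:=\sum_{i\in I}|\omega_i|.$$

Note that $\tau_i\omega_i$ has the sign of $\zeta_i$. When examining one step, we may assume that $s_k>0$ by replacing $v$ with $-v$.

**LEMMA 3.2.** *If $\rho$ is small, every step in $Q_\rho$ with $s_k>0$ satisfies*

$$\varepsilon_k\le\zeta_i\le s_{k+1}\quad(i\in I),\qquad 0<s_{k+1}\le s_k.$$

*In particular, along any run of consecutive steps in $Q_\rho$ starting at $x_k$, the sum of the $|\varepsilon_l|$ is at most $|s_k|$.*

*Proof.* Fix $i\in I$, and write

$$y_i-\pi_i(z)=\alpha e+bv,\qquad x_k-y_i=\tau_ir(e+\theta v),$$

with $r>0$ and $\theta$ small. Applying (3) at $\pi_i(z)$ and at $y_i$ gives

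$$\tau_i\alpha\le0,\qquad \tau_i\big[(1-\Phi(\omega(\theta)))\alpha+\omega(\theta)b\big]\ge0.$$

Hence $\tau_i\omega(\theta)b\ge0$. Since $s_k-b=\tau_ir\theta$, it follows that $(s_k-b)b\ge0$, so $0\le b\le s_k$. As $\zeta_i=s_{k+1}-b$, the first assertion follows.

Suppose that $s_{k+1}>s_k$ or $s_{k+1}<0$. In either case, every $\zeta_i$ is nonzero and has the sign of $\varepsilon_k$. By (9) and the inequality $\Phi(\omega_i)\le\theta_i'\omega_i$,

$$\langle E,v\rangle=-\operatorname{sgn}(\varepsilon_k)W\neq0,\qquad |\langle E,e\rangle|\le\Theta W.$$

The inequality $\langle E,\delta_ke+\varepsilon_kv\rangle\ge0$ now gives $0<|\varepsilon_k|\le\Theta|\delta_k|$. For small $\rho$, (6) applies and yields $cW\le c\|E\|\le\Theta W$. This is impossible once $\Theta<c$. ∎

A *sequence of long steps* is a sequence of steps along which $x_k,x_{k+1}\to z$, $\delta_k\ne0$, and $\varepsilon_k/\delta_k\to0$.

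**LEMMA 3.3.** *There is a sequence of long steps, and the following hold:*

(i) *The set $I$ is neither a singleton nor a pair with opposite signs.*

(ii) *If the norm is of finite order, then $\kappa(u_j)>\kappa(u)+1$ for all $j\in J$.*

*Proof.* If no such sequence exists, there are a small $\rho$ and a number $\Lambda>0$ such that $|\delta_k|\le\Lambda|\varepsilon_k|$ for every step in $Q_\rho$. Take any $\rho'>0$ with $(1+\Lambda)\rho'\le\rho/2$. Choose $x_k\in Q_{\rho'}$ so late that $|\delta_l|,|\varepsilon_l|\le\rho/2$ for all $l\ge k$. By Lemma 3.2 and induction, all later iterates lie in $Q_{(1+\Lambda)\rho'}$. Since $\rho'$ is arbitrarily small, $L=\{z\}$, a contradiction. We now work along a sequence of long steps.

(i) In either excluded case, (9) and the mean value theorem give $|\langle E,e\rangle|\le\Theta|\langle E,v\rangle|$. This contradicts (6), because $\Theta\to0$.

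(ii) Put $\kappa=\kappa(u)$ and assume that $s_k>0$. By (6), (9), and Proposition 2.2, we have $\|E\|\lesssim\Theta^\kappa$. If $\tau_i\omega_i<0$, then $\varepsilon_k\le\zeta_i<0$, so $|\omega_i|\lesssim|\varepsilon_k|^{\kappa-1}$. Therefore

$$\Theta^{\kappa-1}\lesssim W=\sum_{i\in I}\tau_i\omega_i+2\sum_{\tau_i\omega_i<0}|\omega_i|\lesssim\Theta^\kappa+|\varepsilon_k|^{\kappa-1}.$$

Since $\Theta\to0$, this gives $\Theta\lesssim|\varepsilon_k|$. By (7),

$$|\delta_k|^{\kappa_*-1}\lesssim|\varepsilon_k|^\kappa=o(|\delta_k|^\kappa).$$

As $\delta_k\to0$, we conclude that $\kappa_*-1>\kappa$. ∎

The first consequence needs no assumption on orders.

**THEOREM 3.4.** *For every smooth, strictly convex norm on $\mathbb R^2$, every MM sequence of an admissible problem with at most four targets converges to an optimal solution.*

*Proof.* Suppose not, and use the notation above. If $J=\{j\}$, then (8) makes $u_j$ a multiple of $u$, so $u_j=\pm u$, which is false. Thus $|J|\ge2$. By Lemma 3.3(i), we must have $|I|=|J|=2$, with equal signs on $I$. Now (8) says that $u$ or $-u$ is the midpoint of the two points $u_j$. Strict convexity of $F$ again gives $u_j=\pm u$, a contradiction. ∎

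**DEFINITION 3.5.** *Let the norm be of finite order. A* drift configuration of size $m$ *consists of integers $n_+,n_-\ge1$ with $n_++n_-\ge3$, a point $u\in\operatorname{bd}F$, and a nonempty family $(u_j)_{j\in J}$ in $\operatorname{bd}F$, with repetitions allowed, such that $n_++n_-+|J|=m$ and*

$$(n_+-n_-)u+\sum_{j\in J}u_j=0,\qquad \kappa(u_j)>\kappa(u)+1\quad(j\in J).$$

**PROPOSITION 3.6.** *If the norm is of finite order and an admissible problem with $m$ targets has a nonconvergent MM sequence, then there is a drift configuration of size $m$.*

*Proof.* Let $n_\pm$ count the indices $i\in I$ with $\tau_i=\pm1$. By (8) and Lemma 3.3, it suffices to show that both signs occur.

All lines in Lemma 3.1(ii) are parallel. Otherwise, suppose two of them have nonparallel directions $w_i$ and $w_j$. Applying Lemma 3.3(ii) to each gives both $\kappa(u_j)>\kappa(u_i)+1$ and $\kappa(u_i)>\kappa(u_j)+1$. The connected set $L$ is therefore a segment of $\ell$, and $s_k\to0$.

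For small $\rho$, we have $t_k<-\rho$ infinitely often and $t_k>\rho$ infinitely often. The steps tend to $0$, so there are arbitrarily late runs of steps in $Q_\rho$ along which $t$ increases by at least $\rho$. By Lemma 3.2, such a run starting at $x_k$ contains a step with $\delta_l>0$ and $|\varepsilon_l|/\delta_l\le|s_k|/\rho$. Hence there is a sequence of long steps with $\delta_l>0$. Along it, (6) and (9) eventually give $\sum_{i\in I}\tau_i\Phi(\omega_i)>0$, so $n_+\ge1$. Runs in the opposite direction give $n_-\ge1$. ∎

## 4. Construction of nonconvergent MM sequences.

Let the norm be of finite order, and fix a drift configuration of size $m$. Replacing $u$ by $-u$ and exchanging $n_+$ with $n_-$ if necessary, assume that $n_+\ge2$. Let $I=\{1,\dots,n_++n_-\}$, and let $J$ consist of the remaining indices up to $m$. Assign $n_+$ positive and $n_-$ negative signs to $I$, with

$$\tau_1=\tau_2=1,\qquad\tau_3=-1.$$

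Take a frame $(e,v)$ at $u$. Put $w_i=\tau_ie$ for $i\in I$ and $w_j=w(u_j)$ for $j\in J$.

Let $\kappa=\kappa(u)$, $\kappa_*=\min_j\kappa(u_j)$, and $\gamma:=\kappa/(\kappa_*-1)\in(0,1)$. With each small $\beta>0$ associate the scales

$$h:=\beta^{2/(1+\gamma)},\qquad D:=h^\gamma,\qquad \xi:=h^{\kappa-1}.$$

They satisfy

$$\frac h\beta=\frac\beta D=\beta^{(1-\gamma)/(1+\gamma)}\to0,\qquad D^{\kappa_*-1}=\xi h. \tag{10}$$

All asymptotic estimates in this section refer to $\beta\to0$ and are uniform over the steps. We first construct a step of size $D$ along $e$ and of size $O(\beta)$ along $v$.

**LEMMA 4.1.** *There are constants $\mu\in(0,1/4)$ and $0<c_1<c_2$ such that the following holds for all small $\beta$. Let $\chi=\pm1$, $f\in[1,2]$, $|\varepsilon|\le3\beta$, and $R_j\in[1/2,2]$. Set*

$$\omega_2=-\chi\mu\xi,\qquad\omega_3=f\xi,\qquad\omega_i=0\quad(i\in I,\ i>3).$$

*Then* (9) *has a solution $(\delta,\omega_1)$ with*

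$$c_1D\le\chi\delta\le c_2D,\qquad \omega_1=\omega_3-\omega_2+O(\xi h).$$

*Proof.* Consider

$$G:=\Phi(\omega_3-\omega_2)+\Phi(\omega_2)-\Phi(\omega_3)=-\int_0^{\omega_2}\big[\Phi'(\omega_3-x)-\Phi'(x)\big]\,dx.$$

On the interval of integration, Proposition 2.2 gives $\Phi'(\omega_3-x)\asymp h$ and $|\Phi'(x)|\lesssim\mu^{1/(\kappa-1)}h$, with constants independent of $\mu$. Fix $\mu$ so small that the integrand is positive and of order $h$. Then $\chi G\asymp\xi h$.

For $c_1D\le\chi\delta\le c_2D$, set $\omega_1:=\omega_3-\omega_2-\langle E,v\rangle$. This solves the first equation in (9). By (10), Lemma 2.3 applies for small $\beta$ and gives

$$\chi\langle E,e\rangle\asymp\|E\|\asymp(|\delta|/D)^{\kappa_*-1}\xi h,$$

with constants independent of $c_1$ and $c_2$. The right side of the second equation in (9) is $G+O(h\|E\|)=G+o(\xi h)$.

Choose $c_1$ small and $c_2$ large. After multiplication by $\chi$, the left side of that equation is smaller than the right side at $\chi\delta=c_1D$ and larger at $\chi\delta=c_2D$. The intermediate value theorem gives a solution. ∎

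**PROPOSITION 4.2.** *Given a drift configuration of size $m$, there is an admissible problem with $m$ pairwise disjoint compact targets and an MM sequence whose cluster set is a nondegenerate segment.*

*Proof.* **Step 1: The constraint and the targets indexed by $J$.** Choose distinct numbers $R_1^0,\dots,R_m^0\in[1,1.1]$. The points $-R_i^0w_i$ are distinct, nonzero, and not collinear. Choose pairwise disjoint closed discs $B_0$ about $0$ and $B_i$ about $-R_i^0w_i$, so small that no line meets all of $B_1,\dots,B_m$.

For $j\in J$ put

$$A_j(x):=R_j^0+\langle u_j,x\rangle,\qquad P_j(x):=x-A_j(x)w_j.$$

Let $K:=10c_2$. Fix a positive $\rho\le\min\{1/40,\,c_1/(4K)\}$ so small that

$$\Omega:=\{te+sv\mid |t|,|s|\le2\rho\}$$

lies in $B_0$ and satisfies $A_j(\Omega)\subset[1/2,2]$ and $P_j(\Omega)\subset B_j$. Define $\Omega_j:=P_j(\Omega)$. This is a segment in $\{A_j=0\}$, so (3) gives $\pi_j=P_j$ on $\Omega$.

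**Step 2: The trajectory.** We define $x_k=t_ke+s_kv$, starting from $x_0=0$, in phases $\nu=0,1,\dots$. Phase $\nu$ uses $\chi=(-1)^\nu$ and $\beta=8^{-\nu}\beta_0$, where $\beta_0$ is sufficiently small. If step $k$ has position $n=0,1,\dots$ within its phase, set

$$f_k:=2-nKD,\qquad \varepsilon_k:=-\beta f_k-2\Phi'(f_k\xi). \tag{11}$$

Apply Lemma 4.1 with $R_j=A_j(x_k)$ to obtain $\delta_k$ and numbers $\omega_{k,i}$, $i\in I$, satisfying (9). Put $x_{k+1}:=x_k+\delta_ke+\varepsilon_kv$. The phase ends as soon as $\chi t_{k+1}\ge\rho$.

We check inductively that this is well defined. For small $\beta_0$ we have $c_2D\le\rho/2$, so $|t_k|\le3\rho/2$. If a step in position $n$ is taken, then $nc_1D\le5\rho/2$, and hence $nKD<1$. Thus $f_k\in[1,2]$ and $\beta\le-\varepsilon_k\le3\beta$. Each phase has $O(1/D)$ steps. Summing a geometric series and using (10), we get

$$\sum_k|\varepsilon_k|=O\big(\beta_0^{(1-\gamma)/(1+\gamma)}\big). \tag{12}$$

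So all $x_k$ stay in $\Omega$ if $\beta_0$ is small. Moreover, $s_k$ converges and the cluster set of $\{t_k\}$ is $[-\rho,\rho]$.

**Step 3: The intended projections.** Fix $i\in I$, and abbreviate $\tau=\tau_i$ and $\theta_k':=\Phi'(\omega_{k,i})=O(h)$. We construct numbers $a_k$, beginning with $a_0=R_i^0$. Given $a_k$, put

$$r_k:=a_k+\tau t_k,\quad r_k':=a_k+\tau t_{k+1},\quad b_k:=s_{k+1}-\tau r_k'\theta_k',\quad y_k:=-\tau a_ke+b_kv.$$

Then

$$x_{k+1}-y_k=\tau r_k'(e+\theta_k'v),\qquad x_k-y_k=\tau r_k(e+\theta_kv), \tag{13}$$

where

$$\tau\theta_k=\frac{|\varepsilon_k|}{r_k}+\tau\theta_k'+\frac{\delta_k\theta_k'}{r_k}. \tag{14}$$

Assume inductively that $|a_k-a_0|\le1/20$. Then $r_k,r_k'\in[0.9,1.2]$. Since $h=o(\beta)$, (11) and (14) give

$$\beta/2\le\tau\theta_k\le3\beta. \tag{15}$$

In particular,

$$\eta_k:=\frac{\tau\omega(\theta_k)}{1-\Phi(\omega(\theta_k))}\in(0,1].$$

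Define $a_{k+1}$ by

$$a_{k+1}-a_k=\eta_k(b_{k+1}-b_k). \tag{16}$$

This equation is linear in $a_{k+1}$, with coefficient $1+\tau\eta_k\theta_{k+1}'=1+O(h)$, so it has a unique solution. Substituting (16) into the definition of $b_{k+1}$ gives

$$(1+\tau\eta_k\theta_{k+1}')(b_{k+1}-b_k)=\varepsilon_{k+1}+O(h).$$

Here the scales are those of step $k$, and $\varepsilon_{k+1}\le-\beta/8$ even at a change of phase. Hence

$$0<a_k-a_{k+1}\le b_k-b_{k+1}\le2|\varepsilon_{k+1}|. \tag{17}$$

By (12), this closes the induction for small $\beta_0$. It also shows that $a_k-a_0$ and $b_k=s_{k+1}+O(h)$ are uniformly small, so all $y_k$ lie in $B_i$. Define

$$\Omega_i:=\overline{\operatorname{conv}}\{y_k\mid k\ge0\}\subset B_i.$$

**Step 4: The numbers $\eta_k$ decrease.** The function $\omega\mapsto\omega/(1-\Phi(\omega))$ is increasing near $0$. It therefore suffices to show that $\tau\theta_k$ decreases. At a change of phase this follows from (15), because $3\beta/8<\beta/2$.

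Suppose that steps $k$ and $k+1$ belong to the same phase. By (11) and (14),

$$\tau\theta_k=\frac{\beta f_k}{r_k}+\Big[\tau\theta_k'+\frac{2\Phi'(f_k\xi)}{r_k}\Big]+O(hD).$$

By (17), $|r_{k+1}-r_k|\le c_2D+6\beta\le2c_2D$. Thus

$$\frac{f_k}{r_k}-\frac{f_{k+1}}{r_{k+1}}\ge\frac{10c_2D}{1.2}-\frac{4c_2D}{0.81}\ge3c_2D.$$

Put $\Delta:=\Phi'(f_k\xi)-\Phi'(f_{k+1}\xi)>0$. From $k$ to $k+1$, the bracket changes by

$$\tau(\theta_{k+1}'-\theta_k')-\frac{2\Delta}{r_{k+1}}+O(hD).$$

The first two terms have nonpositive sum in every case:

- If $i=1$, then $\tau=1$ and $\omega_{k+1,1}-\omega_{k,1}=-KD\xi+O(\xi h)<0$, so $\theta'_{k+1}<\theta_k'$.
- If $i=3$, their sum is $(1-2/r_{k+1})\Delta<0$.
- For all other $i$, the number $\theta_k'$ is constant within the phase.

It follows that $\tau\theta_{k+1}-\tau\theta_k\le-3c_2\beta D+O(hD)<0$.

**Step 5: Verification.** Both $b_k$ and $\eta_k$ decrease. For $l>k$, summing (16) gives

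$$a_l-a_k=\sum_{n=k}^{l-1}\eta_n(b_{n+1}-b_n)\ge\eta_k(b_l-b_k).$$

For $l<k$, it gives

$$a_l-a_k=\sum_{n=l}^{k-1}\eta_n(b_n-b_{n+1})\ge\eta_k(b_l-b_k).$$

By (4) and (13), for all $k$ and $l$,

$$\langle g(x_k-y_k),y_l-y_k\rangle=\big(1-\Phi(\omega(\theta_k))\big)\big[\eta_k(b_l-b_k)-(a_l-a_k)\big]\le0.$$

Hence $y_k=\pi_i(x_k)$ by (3).

Carry out Steps 3–5 for each $i\in I$. The resulting problem is admissible by the choice of the discs. By (13), Step 1, and Lemma 2.4, $x_{k+1}$ minimizes $\sum_i\sigma(\cdot-\pi_i(x_k))$ over $\mathbb R^2$. Since $x_{k+1}\in\Omega$, we have $x_{k+1}=\psi(x_k)$. ∎

*Remark* 4.3. The projections of each $x_k$ are not collinear, so the unconstrained subproblems have unique solutions by [12, Proposition 3.5]. The same nonconvergent sequence is therefore generated when the constraint is removed.

Propositions 3.6 and 4.2 together give the main result.

**THEOREM 4.4.** *Let $\sigma$ be a smooth, strictly convex norm of finite order on $\mathbb R^2$, and let $m\ge1$. The following are equivalent:*

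(i) *Every MM sequence of every admissible problem with $m$ targets converges to an optimal solution.*

(ii) *There is no drift configuration of size $m$.*

## 5. Applications to particular norms.

We first determine when strict convexity of the targets can be dropped for all $m$ at once.

**COROLLARY 5.1.** *For a norm as in Theorem* 4.4, *the MM algorithm converges on all admissible problems if and only if*

$$|\kappa(u)-\kappa(u')|\le1\quad\text{for all }u,u'\in\operatorname{bd}F.$$

*If this condition fails, nonconvergence occurs for every even $m\ge6$.*

*Proof.* The condition excludes all drift configurations. If $\kappa(u')>\kappa(u)+1$, take $n_+=n_-=(m-2)/2$ and the family $(u',-u')$. ∎

For example, suppose that $\sigma$ is also real analytic away from $0$. Its orders are even integers, equal to $2$ exactly where the unit circle has nonzero curvature, and such points exist. So the algorithm converges on all admissible problems if and only if the curvature of the unit circle never vanishes.

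**THEOREM 5.2.** *Let $1<p<\infty$ and $q=p/(p-1)$. For the $\ell_p$-norm on $\mathbb R^2$, an admissible problem with $m$ targets and a nonconvergent MM sequence exists if and only if $p>3$ and one of the following holds:*

(i) *$m$ is even and $m\ge6$.*

(ii) *$m$ is odd, and there are positive integers $a,b,c$ such that*

$$a^q+b^q=c^q,\qquad a+b+c\text{ is odd},\qquad a+b+c\le m-2.$$

*Proof.* Here $F$ is the unit ball of $\ell_q$. At the axis points $(\pm1,0)$ and $(0,\pm1)$ we have $\sigma(e+\theta v)=(1+|\theta|^p)^{1/p}$, so the order is $p$. Elsewhere the unit circle is smooth with nonzero curvature, so the order is $2$. The inequality $2>p+1$ is impossible. Thus $\kappa(u_j)>\kappa(u)+1$ means exactly that $p>3$, $u_j$ is an axis point, and $u$ is not.

For even $m$, the result now follows from Theorems 3.4 and 4.4 and Corollary 5.1.

Consider a drift configuration of odd size $m$. Let $a$ and $b$ be the absolute values of the coordinates of the integer vector $\sum_ju_j$, and let $c=|n_+-n_-|$. The number $|J|-a-b$ is even and nonnegative, while $n_++n_--c$ is even and at least $2$. Hence $a+b+c$ is odd and at most $m-2$. Taking $\ell_q$-norms in $\sum_ju_j=-(n_+-n_-)u$ gives $a^q+b^q=c^q$. If $c=0$, then $a=b=0$, contrary to parity. So $c>0$, and $a,b>0$ because $u$ is not an axis point.

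Conversely, suppose that $p>3$ and (ii) holds. Take $a$ copies of $(1,0)$ and $b$ copies of $(0,1)$ for the family $(u_j)$, and set

$$u=-(a,b)/c,\qquad n_-=(m-a-b-c)/2,\qquad n_+=n_-+c.$$

This is a drift configuration of size $m$. ∎

**COROLLARY 5.3.** *Let $\mathcal P$ be the set of $p\in(1,\infty)$ for which some admissible planar $\ell_p$ problem with an odd number of targets has a nonconvergent MM sequence. Then $\mathcal P$ is a countable dense subset of $(3,\infty)$ and contains no rational number. The least odd number of targets that permits nonconvergence for some $p$ is $13$.*

*Proof.* Each triple $(a,b,c)$ determines at most one $q$, so $\mathcal P$ is countable. Taking $a=b$ and $c$ odd gives $q=\ln2/\ln(c/a)$. These values include a dense subset of $(1,3/2)$, the range that corresponds to $p>3$.

Suppose that $q$ is rational and $a^q+b^q=c^q$. We use a standard conjugation argument; compare [1]. The positive numbers $X=(a/c)^q$ and $Y=(b/c)^q$ have rational $M$th powers for some integer $M\ge1$, and $X+Y=1$. Every embedding of $\mathbb Q(X,Y)$ into $\mathbb C$ preserves their moduli and their sum. By the equality case of the triangle inequality, it fixes both numbers. Hence $X,Y\in\mathbb Q$.

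Let $\operatorname{ord}_2$ be the $2$-adic valuation. Since $X+Y=1$, the minimum of $\operatorname{ord}_2X$, $\operatorname{ord}_2Y$, and $0$ is attained exactly twice. Also $\operatorname{ord}_2X=q(\operatorname{ord}_2a-\operatorname{ord}_2c)$, and similarly for $Y$. So the minimum of the valuations of $a,b,c$ is attained exactly twice. Either none or two of these integers are odd, and $a+b+c$ is even. Thus $\mathcal P$ contains no rational number.

Finally, a solution with $1<q<3/2$ requires

$$\max\{a,b\}<c<a+b,\qquad a^{3/2}+b^{3/2}<c^{3/2}.$$

With $a\le b$ and odd sum at most $9$, the first condition leaves only $(2,2,3)$ and $(2,3,4)$. Both violate the second, since $4\sqrt2>3\sqrt3$ and $2\sqrt2+3\sqrt3>8$. Hence $m\ge13$. The triple $(3,3,5)$ gives $m=13$ for $p=\ln2/\ln(6/5)\approx3.80$. ∎

The last example shows that Theorem 3.4 is sharp.

*Example* 5.4. Choose $A>0$ with $1+\sqrt{A^2+1}=2+2^{3/4}=:N_0$. Let $F$ be the unit ball of the smooth, strictly convex norm

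$$N(x,y):=\big(|x|^{4/3}+|y|^{4/3}\big)^{3/4}+\sqrt{A^2(x-y)^2+(x+y)^2}.$$

Then $N(1,0)=N(0,1)=N(1,1)=N_0$.

At $u\in\operatorname{bd}F$, let $\hat v$ be the tangent vector with dual coordinates $(0,1)$. We have $N(u+\omega\hat v-\Phi(\omega)u)=1$, and the derivative of $N$ in the direction $u$ is close to $1$ near $u$. Therefore

$$\Phi(\omega)\asymp N(u+\omega\hat v)-1.$$

The right side is the sum of the nonnegative first-order Taylor remainders of the two summands of $N$. The second remainder is always of order $\omega^2$. The first is of order $|\omega|^{4/3}$ on the axes and is $O(\omega^2)$ elsewhere. By Proposition 2.2, $\sigma_F$ has order $4$ at the axis points of $F$ and order $2$ elsewhere. Consequently,

$$n_+=2,\quad n_-=1,\quad u=-\frac{(1,1)}{N_0},\quad u_4=\frac{(1,0)}{N_0},\quad u_5=\frac{(0,1)}{N_0}$$

is a drift configuration of size $5$. By Theorem 4.4, this norm has an admissible problem with five targets on which the MM algorithm does not converge.
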